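# Bayesian community recovery in drifting multilayer networks selects a single epoch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer block models usually assume that all layers share one community structure, although communities in temporal networks change. We ask what the posterior of such a static model recovers when node labels follow independent Markov chains and are reshuffled many times during the observation period. Spectral clustering of the pooled network is then uninformative about every layer, even without link noise. We prove that the posterior instead localises in time. For every switching rate, a posterior sample is a weighted majority vote over one epoch of bounded length, and its accuracy at the centre of that epoch exceeds 1/2 by an absolute constant. With $N$ nodes, $T$ layers and Rényi divergence $I$ per layer, this happens when $NI\gg T$ and is impossible when $NI\ll T$. If the link probabilities are fixed at their true values rather than learned, there is also a sharp threshold beyond which the posterior collapses to one block.

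**MSC2020:** 05C80, 60E15, 62F15, 62H30, 82C32

## 1 Introduction

Contact records, message logs and many other relational data sets arrive as a sequence of networks on a common set of nodes. A standard way to find communities in such data is to fit a multilayer stochastic block model (SBM) [1] in which all layers share one block structure. When this assumption is true, pooling the layers helps [2, 3]. Alaluusua and Leskelä [4] proved this for posterior distributions: with $N$ nodes, $T$ layers and Rényi divergence $I$ per layer, the posterior recovers the block structure almost exactly once $NTI\to\infty$. Reading layers as time slots, they conclude that time and network size are interchangeable.

Over a long period, however, nodes change communities. Models for such drift are well established [5, 6], and consistent methods smooth the data over a window tuned to the rate of change [7, 8]. We ask what happens when the drift is ignored. What does the static posterior recover if the labels are reshuffled many times while the network is observed? One might expect a long time average that says nothing about any individual layer.

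A misspecified posterior concentrates near the best-fitting parameter [9]. The Mirkin distance identity of [4] turns the best fit into a ground state of a Hopfield model [10] whose stored patterns are the block structures of the layers. For independent patterns the Gibbs measure concentrates near the patterns themselves when $T\ll N$ [11]; see [12] for related optima of modularity. For Markov-dependent patterns, [13] gives conditions for local stability. Attractors mixing several consecutive patterns were found non-rigorously in [14], in a model where independent patterns are coupled through the interaction matrix. We know of no description of the global optimum for Markov-dependent patterns. In general it is not one of the patterns: Section 3 shows that a long time average can fit better than any single layer.

This paper shows that the best fit is nevertheless never a long time average. At every switching rate, the static posterior chooses a smoothing window of bounded length by itself. We determine the order of the signal strength needed for this, and the exact point at which it gives way to a trivial one-block answer.

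### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, and $x\ll y$ for $x/y\to0$. The norm of $\ell^2=\ell^2(\mathbb Z)$ is $\|\cdot\|$, and vectors in $\mathbb R^T$ are extended by zero. For $a\in\ell^2$, $a_{\cdot-\tau}$ is its shift by $\tau$, $|a|=(|a_t|)_t$, and $a(J)=\sum_{t\in J}a_t$. We set $\operatorname{sgn}0=1$. Convergence in law is denoted by $\Rightarrow$, and $G$ is a standard normal variable independent of everything else. The Kullback–Leibler divergence between $\mathrm{Ber}_x$ and $\mathrm{Ber}_y$ is $\mathrm{kl}(x,y)$.

### 1.2 Multilayer stochastic block model with drift

Fix $\theta\in(0,1)$. Let $Z=(Z_t)_{t\in\mathbb Z}$ be the stationary Markov chain on $\{-1,1\}$ that changes sign with probability $(1-\theta)/2$ at each step. Then $EZ_0Z_t=\theta^{|t|}$, and the correlation time is
$$s=\sum_{t\in\mathbb Z}\theta^{|t|}=\frac{1+\theta}{1-\theta}.$$
The label histories $z(i)=(z_t(i))_{t\in[T]}$ of the nodes $i\in[N]$ are independent copies of $(Z_t)_{t\in[T]}$. Given the labels, the link indicators $X^{(t)}_{ij}$, $i<j$, are independent Bernoulli variables with mean $p$ if $z_t(i)=z_t(j)$ and mean $q\ne p$ otherwise. Put
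$$I=-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big),\qquad \kappa=\frac{\mathrm{kl}(p,q)-\mathrm{kl}(q,p)}{\mathrm{kl}(p,q)+\mathrm{kl}(q,p)} .$$

### 1.3 Bayesian inference

We fit a single block structure $w\in\{-1,1\}^N$ to all layers, using either of the two posteriors in [4].

* The *learned-parameter posterior*, used in the simulations of [4], has the priors of [15]. The three link probabilities within and between the blocks are common to all layers, independent and uniform on $[0,1]$. The labels are i.i.d. given block proportions with a fixed Dirichlet prior.
* The *fixed-parameter posterior*, used in the theorems of [4], has the true $p,q$ and the uniform prior on $w$.

Define the imbalance of $w$ and its overlap profile $m(w)\in\mathbb R^T$ by
$$\bar w=\frac1N\sum_i w_i,\qquad m_t(w)=\frac1N\sum_i w_i z_t(i).$$
The absolute classification error (the Hamming distance up to a global sign) and the Mirkin distance [4, Lemma 1] are
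$$d_{\rm ACE}(w,z_t)=\tfrac N2\big(1-|m_t(w)|\big),\qquad d_{\rm Mir}(w,z_t)=\tfrac{N^2}2\big(1-m_t(w)^2\big).$$
Minimising the total Mirkin distance to the layers therefore means maximising $\|m(w)\|^2$.

### 1.4 Large-scale recovery

We let $N,T\to\infty$ with $\theta$ fixed. The link probabilities may vary, subject to
$$M^{-1}\le \frac pq\le M,\qquad M^{-1}\le\frac{1-p}{1-q}\le M \tag{1}$$
for a constant $M$. Then $I$ is bounded. It is comparable to the Kullback–Leibler and $\chi^2$ divergences between $\mathrm{Ber}_p$ and $\mathrm{Ber}_q$, and to the second moment of their log-likelihood ratio.

For $a\in\ell^2$ let $S_a=\sum_t a_tZ_t$. The large-scale version of the Mirkin problem is
$$\Gamma=\sup_{|f|\le1}\ \sum_{t\in\mathbb Z}\big(E[f(Z)Z_t]\big)^2=\sup_{\|a\|=1}\big(E|S_a|\big)^2 . \tag{2}$$
Both suprema equal $\sup_{f,a}(E[fS_a])^2$, and $f=Z_0$ shows that $\Gamma\ge1$. The set of *optimal profiles* is
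$$\mathcal M=\{\mu\in\ell^2:\ \|\mu\|^2=E|S_\mu|=\Gamma,\ \ \mu_0=\|\mu\|_\infty\}.$$
It is not evident that this set is nonempty, since near-optimal weights might spread over ever more layers. The *vote* with profile $\mu$ at time $\tau$ is the block structure
$$v_{\mu,\tau}(i)=\operatorname{sgn}\sum_{t\in[T]}\mu_{t-\tau}\,z_t(i).$$

Let $w$ be a sample from a posterior. Probabilities refer to the labels, the links and the sample, so they are expected posterior masses as in [4]. We say that the posterior *localises* if, for every $\epsilon>0$, with probability tending to one there are $\tau\in[T]$, $\mu\in\mathcal M$ and a sign such that
$$\|\pm m(w)-\mu_{\cdot-\tau}\|\le\epsilon,\qquad d_{\rm ACE}(w,v_{\mu,\tau})\le\epsilon N. \tag{3}$$
Here $\tau$ and $\mu$ may depend on the sample. The posterior *collapses* if $|\bar w|\to1$ in probability.

## 2 Localisation thresholds

We first describe the optimal profiles and then determine when the posterior finds one.

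### 2.1 Main results

**Theorem 1.** *There are absolute constants $c,\theta_0>0$ such that the following hold for every $\theta\in(0,1)$.*

1. *$(2/\pi+c)\,s\le\Gamma\le s$.*
2. *The set $\mathcal M$ is nonempty and compact in $\ell^2$. For every $\epsilon>0$ there is $\delta>0$ with the following property. If $\|a\|=1$, $E|S_a|\ge\sqrt\Gamma-\delta$ and $|a_\tau|=\|a\|_\infty$, then $\|\pm\sqrt\Gamma\,a-\mu_{\cdot-\tau}\|\le\epsilon$ for some sign and some $\mu\in\mathcal M$.*
3. *Every $\mu\in\mathcal M$ is nonnegative and unimodal, and satisfies $\mu_t=E[Z_t\operatorname{sgn}S_\mu]$ and $\mu_0\ge c$.*
4. *If $\theta<\theta_0$, the only optimal profile is $\mu_t=\theta^{|t|}$, and $v_{\mu,\tau}=z_\tau$. If $\theta>2-\sqrt3$, every optimal profile has $\mu_0<1$.*

A sample from a localised posterior therefore classifies a fraction at least $(1+c)/2-o(1)$ of the nodes correctly at time $\tau$. By compactness, its overlap with layers far from $\tau$ is uniformly small. For fast switching it recovers one layer almost exactly. For $\theta>2-\sqrt3$ it recovers no layer almost exactly.

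**Theorem 2.** *If $NI\gg T$, then the learned-parameter posterior localises.*

Knowing the link probabilities can make matters worse.

**Theorem 3.** *Let $NI\gg T$. The fixed-parameter posterior localises if $\limsup\kappa T<\Gamma$, and collapses if $\liminf\kappa T>\Gamma$.*

There is no intermediate phase with blocks of unequal macroscopic sizes. In sparse networks with $p,q\to0$ and $p/q\to r\neq1$, we have $\kappa\to\frac{r+1}{r-1}-\frac2{\log r}$, which has the sign of $r-1$. Over long periods, the posterior analysed in [4] thus collapses on sparse assortative networks and localises on sparse disassortative ones.

Both posteriors depend on the data only through the pooled counts $\sum_tX^{(t)}$. The next result shows that the condition $NI\gg T$ has the right order.

**Theorem 4.** *Let $NI\ll T$ and $\log T\ll N$. Then every possibly randomised estimate $w$ based on the pooled counts satisfies $\max_t|m_t(w)|\to0$ in probability.*

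Under drift, the product $NTI$ of [4] is therefore replaced by the ratio $NI/T$. Additional time slots must be paid for with additional nodes.

Localisation is lost in the spectral relaxation. Off the diagonal, the conditional mean of the centred pooled counts is a multiple of $\sum_t z_tz_t^\top$.

**Theorem 5.** *Let $T\ll N$, and let $w$ be the sign vector of a leading eigenvector of $\sum_t z_tz_t^\top$. Then $\max_t|m_t(w)|\to0$ in probability.*

The proof of Theorem 1 follows the concentration–compactness scheme of Lions [16]. Spreading is excluded because a negative fourth cumulant rewards a profile of width $n$ by order $1/n$, while the loss of variance is of order $1/n^2$. The same scaling produces ground states of the one-dimensional discrete nonlinear Schrödinger equation [17]. Splitting is excluded by a polarisation argument [18], carried out with the duplicated variables familiar from Ising correlation inequalities [19].

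## 3 Examples

Three simple votes give lower bounds for $\Gamma$.

* The single layer $f=Z_0$ gives $V_1=(1+\theta^2)/(1-\theta^2)$.
* The majority of three layers is $f=\frac12(Z_{-1}+Z_0+Z_1-Z_{-1}Z_0Z_1)$. It has $E[fZ_0]=\frac12(1+2\theta-\theta^2)$ and $E[fZ_t]=\frac12(1+\theta^2)\theta^{|t|-1}$ for $t\neq0$, which gives
$$V_3=V_1+\tfrac14(1-\theta^2)(4\theta-1-\theta^2). \tag{4}$$
* Equal weights on $n\to\infty$ layers give $V_\infty=2s/\pi$, by the central limit theorem.

| $\theta$ | $V_1$ | $V_3$ | $V_\infty$ |
|---|---|---|---|
| 0.1 | **1.020** | 0.869 | 0.778 |
| 0.3 | 1.198 | **1.223** | 1.182 |
| 0.5 | 1.667 | 1.807 | **1.910** |
| 0.7 | 2.922 | 3.089 | **3.608** |

The table suggests that the long average takes over once the labels are persistent enough. Theorem 1 shows that no such transition occurs. Some vote over boundedly many layers always beats $V_\infty$, by a factor that stays away from one as $\theta\to1$.

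## 4 Final remarks

We have not optimised $c$ and $\theta_0$. Outside the range $\theta<\theta_0$ we have no closed form for $\Gamma$, and we do not know when the optimal profile is unique. The law of the selected time $\tau$ is open, as are the critical cases $NI\asymp T$ and $\kappa T\to\Gamma$. Our theorems concern the exact posterior with two blocks. It would be useful to extend them to more blocks, and to know how long a Markov chain sampler needs to find an epoch.

## 5 Proofs

### 5.1 Weighted sums of the label chain

We use the standard cluster representation of $Z$. Cut each bond $\{t,t+1\}$ independently with probability $1-\theta$, and give the resulting intervals independent uniform signs.

**Lemma 1.** *Let $a\in\ell^2$.*

*(a) $\|a\|^2/s\le\operatorname{Var}S_a=s\|a\|^2-\frac12\sum_j\theta^{|j|}\|a-a_{\cdot-j}\|^2$.*

*(b) $ES_a^{2k}\le(2k-1)!!\,(s\|a\|^2)^k$, and hence $Ee^{S_a}\le e^{s\|a\|^2/2}$.*

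*(c) Let $t_1\le\dots\le t_r$ and $x_j=\theta^{t_{j+1}-t_j}$. The joint cumulant of $Z_{t_1},\dots,Z_{t_r}$ has absolute value at most $C_r\theta^{t_r-t_1}$, where $C_r$ depends only on $r$. For $r=4$ it equals $-2x_1x_2^2x_3$.*

*(d) If $g$ is Lipschitz with bounded third derivative, then*
$$\big|Eg(S_a)-Eg\big(\sqrt{\operatorname{Var}S_a}\,G\big)\big|\le s^2\|g'''\|_\infty\|a\|^2\|a\|_\infty .$$

*Proof.* The identity in (a) follows from the covariance $\theta^{|j|}$. The inequality holds because the spectral density $(1-\theta^2)/|1-\theta e^{i\omega}|^2$ is at least $1/s$.

For ordered times, $E[Z_{t_1}\cdots Z_{t_{2k}}]=x_1x_3\cdots x_{2k-1}$, and odd moments vanish. This product is one of the nonnegative terms in Wick's formula for a Gaussian sequence with the same covariance. Thus $ES_a^{2k}\le(2k-1)!!(\operatorname{Var}S_{|a|})^k$, which gives (b).

The joint cumulant is a universal polynomial in $x_1,\dots,x_{r-1}$. It vanishes if some $x_j=0$, because the variables then split into two independent groups. It is therefore divisible by $\prod_jx_j$. For $r=4$ it is $x_1x_3-x_1x_3-2x_1x_2^2x_3$. This proves (c).

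The martingale differences $\xi_u=Z_u-\theta Z_{u-1}$ are bounded by 2 and have constant conditional variance $1-\theta^2$. We have $S_a=\sum_uh_u\xi_u$, where $h_u=\sum_{t\ge u}\theta^{t-u}a_t$ and $\|h\|_\infty\le s\|a\|_\infty$. Truncate the sum and replace the $\xi_u$ by independent normal variables of the same variance, starting from the last one. By Taylor's formula, the total error is at most
$$\|g'''\|_\infty(1-\theta^2)\sum_u|h_u|^3\le\|g'''\|_\infty\|h\|_\infty\operatorname{Var}S_a .$$
Removing the truncation gives (d). ∎

Say that a random variable $R$ *has cost* $\gamma$ if $S_{a_n}\Rightarrow R$ for some sequence with $\|a_n\|^2\to\gamma$. The second moments are bounded, so the first absolute moments converge, and
$$E|R|\le\sqrt{\Gamma\gamma}. \tag{5}$$
Constant weights on long intervals show, by Lemma 1(a,d), that $\sqrt{sv}\,G$ has cost $v$.

**Lemma 2.** *If $r_n\to0$ weakly in $\ell^2$ and $S_{r_n}\Rightarrow R$, then $S_{a+r_n}\Rightarrow S_a+R$ with independent summands. If independent variables have costs $\gamma$ and $\gamma'$, their sum has cost $\gamma+\gamma'$.*

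*Proof.* Restrict $a$ to $[-k,k]$ and $r_n$ to the complement of $[-2k,2k]$. The resulting $L^2$ errors vanish as $n\to\infty$ and then $k\to\infty$. With probability at least $1-2\theta^k$ both gaps contain a cut, and given this event the two restricted sums are independent. This proves the first claim.

For the second, let $a_n$ and $b_n$ realise the two costs. Shifts of a fixed vector tend weakly to zero. By the first claim, $a_n+(b_n)_{\cdot-t_n}$ realises the sum if $t_n$ grows fast enough. ∎

### 5.2 A diffuse part is never optimal

**Lemma 3.** *If $R$ has cost $\gamma$ and $v>0$, then*
$$E|R+\sqrt{sv}\,G|<\sqrt{\Gamma(\gamma+v)}.$$
*Moreover, $\sqrt{\Gamma/s}\ge\sqrt{2/\pi}+c_0$ for an absolute constant $c_0>0$.*

*Proof.* We first build a small perturbation. All constants in this step are absolute. For an integer $k\ge6$ put $n=k\lceil s\rceil$ and $\delta=k^{-3/4}$. Let $b_t=h(1-|t|/n)_+$, with $h>0$ chosen so that $\|b\|^2=\delta$. Then $h^2\asymp\delta/(ks)$. Let $K_r$ be the $r$th cumulant of $Y=S_b/\sqrt s$.

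We have $\|b-b_{\cdot-j}\|^2\le Cj^2\delta/n^2$ and $\sum_jj^2\theta^{|j|}\le Cs^3$. Lemma 1(a,c) therefore gives
$$K_2=\delta\big(1-O(k^{-2})\big),\qquad |K_r|\le Cs^{-r/2}h^r\,n\,s^{r-1}\le C\delta^{r/2}k^{1-r/2}\quad(r=4,6).$$
Every joint fourth cumulant is negative. Keep only the ordered quadruples with $-n/2\le t_1\le0$ and all three gaps below $\lceil s\rceil$. On these $b_{t_j}\ge h/2$, and
$$\sum_{j=0}^{\lceil s\rceil-1}\theta^{2j}\ge\frac{1-e^{-2}}{1-\theta^2}\ge\frac s5 .$$
Hence
$$K_4\le-c_1s^{-2}h^4ns^3\le-c_2\,\delta^2/k=-c_2k^{-5/2}. \tag{6}$$

Odd moments of $Y$ vanish. Also $EY^4=K_4+3K_2^2$, $EY^6=K_6+15K_4K_2+15K_2^3$, and $EY^8=O(\delta^4)$ by Lemma 1(b). For any $g$ with bounded derivatives of orders $2,\dots,8$, Taylor's formula now yields
$$Eg(Y)-Eg(\sqrt\delta\,G)=\frac{K_4}{24}\,g^{(4)}(0)+O(k^{-11/4}), \tag{7}$$
where the implied constant depends only on those derivative bounds.

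Put $g_u(x)=E|x+R/\sqrt s+\sqrt u\,G|$. Then $g_u''(x)=2E\varphi_u(x+R/\sqrt s)$, where $\varphi_u$ is the $N(0,u)$ density. So the derivatives of orders $2,\dots,8$ are uniformly bounded and continuous in $u$ near $v$, and $\partial_ug_u=\frac12g_u''$.

Suppose that $g_v^{(4)}(0)<0$. Applying (6) and (7) to $g_{v-\delta}$ gives, for large $k$ and some $c_3>0$,
$$g_v(0)+c_3k^{-5/2}\le Eg_{v-\delta}(Y)\le\sqrt{\Gamma(\gamma+v)/s}. \tag{8}$$
The second inequality is (5), because the independent sum $S_b+R+\sqrt{s(v-\delta)}\,G$ has cost $\gamma+v$. The strict inequality of the lemma thus holds whenever $g_v^{(4)}(0)<0$.

Now suppose that it fails. By (5), $g_u(0)\le\sqrt{\Gamma(\gamma+u)/s}$ for all $u>0$, and equality holds at $u=v$. The right side has negative second derivative in $u$. Therefore $\frac14g_v^{(4)}(0)=\partial_u^2g_u(0)|_{u=v}<0$, and (8) gives a contradiction.

Finally take $R=0$ and $v=1$. Then $g_u$ does not depend on $\theta$, and $g_1(0)=-g_1^{(4)}(0)=\sqrt{2/\pi}$. So $k$ and $c_3$ in (8) can be chosen as absolute constants. ∎

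### 5.3 Two epochs are never optimal

**Lemma 4.** *Let $Y$ be integrable and let $\mathcal C$ be a random family of disjoint finite intervals of $\mathbb Z$. Given $(Y,\mathcal C)$, let $\sigma_C$, $C\in\mathcal C$, be independent uniform signs. For a sequence $d$ with $E\sum_C|d|(C)^2<\infty$, put*
$$W(d)=Y+\sum_{C\in\mathcal C}\sigma_C\,d(C).$$
*Then $E|W(d)|\le E|W(|d|)|$. The inequality is strict if $d$ takes both signs on a finite interval $J$ and*
$$P\big(J\in\mathcal C,\ |W(d)-\sigma_Jd(J)|<|d|(J)\big)>0. \tag{9}$$

*Proof.* The average of $|x+\sigma y|$ over a uniform sign is $\max(|x|,|y|)$. Replace $d(C)$ by $|d|(C)\ge|d(C)|$ one interval at a time, starting with $J$. No step decreases the expectation. Under (9) the first step increases it, since $|d(J)|<|d|(J)$. The successive sums converge to $W(|d|)$ in $L^1$. ∎

**Lemma 5.**

*(a) $E|S_a|\le E|S_{|a|}|$, with strict inequality if $a$ takes both signs.*

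*(b) Let $a,b\in\ell^2$ be nonnegative and nonzero. Let $S'_b$ be formed from an independent copy $Z'$ of $Z$, and let $R$ have cost $\gamma$ and be independent of both chains. Then*
$$E|S_a+S_b'+R|<\sqrt{\Gamma(\|a\|^2+\|b\|^2+\gamma)}.$$

*(c) Every nonnegative maximiser $a$ in (2) is unimodal.*

*Proof.* By sign symmetry, the second moment of $\sum_{t>n}a_tZ_t$ given $Z_{n+1}$ equals its unconditional second moment. The same holds for left tails. By the Markov property, tails therefore tend to zero in $L^2$, uniformly under conditioning on the chain in $[-n-1,n+1]$.

(a) Apply Lemma 4 to the cluster representation, with $Y=0$ and $d=a$. By the tail estimate, (9) holds for $J=[-n,n]$ and large $n$.

(b) If $|R|\ge\|a\|_1+\|b\|_1$ almost surely, the left side equals $E|R|\le\sqrt{\Gamma\gamma}$, and we are done. Otherwise choose a finite $x<\|a\|_1+\|b\|_1$ with $P(|R|<x)>0$. Shifting $b$ does not change the claim. Shift it so far that $d=a-b$ takes both signs and $\|d\|_1>x$.

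Put $U=(Z+Z')/2$ and $D=(Z-Z')/2$. Whenever $D_t=D_{t+1}\ne0$, join $t$ to $t+1$ independently with probability $4\theta/(1+\theta)^2$. Let $\mathcal C$ be the resulting partition of $\{t:D_t\neq0\}$ into intervals.

Given $D_t\ne0$, the events $\{D_{t+1}=D_t,\text{ not joined}\}$ and $\{D_{t+1}=-D_t\}$ both have probability $(1-\theta)^2/4$. Given $D_t=0$, the two nonzero values of $D_{t+1}$ are equally likely. The transition probabilities of $U$ and of the joins do not depend on the sign of $D_t$. Hence, given $U$ and $\mathcal C$, the values of $D$ on the intervals are independent uniform signs.

With $Y=R+\sum_t(a_t+b_t)U_t$, we have
$$W(d)=S_a+S_b'+R,\qquad W(|d|)=S_{a\vee b}+S'_{a\wedge b}+R.$$
The latter variable has cost $\|a\|^2+\|b\|^2+\gamma$. On the event $J=[-n,n]\in\mathcal C$,
$$W(d)-\sigma_Jd(J)=R+\sum_{t\notin J}(a_tZ_t+b_tZ_t').$$
The tail estimate and $\|d\|_1>x$ give (9) for large $n$. Lemma 4 and (5) prove (b).

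(c) Fold the chain at a bond $\{u,u+1\}$. The pair $(Z_{u+t},Z_{u+1-t})_{t\ge1}$ moves as two independent chains with an exchangeable initial law. The construction in (b) therefore applies on $t\geq1$, with $R=0$, $d_t=a_{u+t}-a_{u+1-t}$ and $J=[1,n]$. Now $W(d)=S_a$ and $W(|d|)=S_{a^\sharp}$ for a rearrangement $a^\sharp$ of $a$. By optimality, $d$ cannot take both signs. So at every bond, one side of $a$ dominates the mirror image of the other.

Suppose that $a_u>a_{u+1}$ and $a_v<a_{v+1}$ for some $u<v$. Reflecting alternately in these two bonds gives $a_{v+1+2j(v-u)}\ge a_{v+1}>0$ for all $j\ge0$. This contradicts $a\in\ell^2$. ∎

### 5.4 Proof of Theorem 1

Part 1 follows from Lemma 3 and Lemma 1(a).

*Part 2.* Let $a_n$ be unit vectors with $E|S_{a_n}|\to\sqrt\Gamma$, shifted so that $|a_n|$ is largest at $0$. All assertions follow if every such sequence has a norm-convergent subsequence. It suffices to find one for $|a_n|$, since $a_n$ then has uniformly small tails along it. By Lemma 5(a), we may therefore assume $a_n\ge0$.

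We pass to subsequences freely. Let $a_n\to a$ weakly and put $r_n=a_n-a$, so that $\|r_n\|^2\to v=1-\|a\|^2$. We must exclude $v>0$.

Suppose first that $\|r_n\|_\infty\to0$. By Lemma 1(a,d), $S_{r_n}\Rightarrow\sqrt{sv'}\,G$ for some $v'\le v$. Lemma 2 and Jensen's inequality give
$$\sqrt\Gamma=E|S_a+\sqrt{sv'}\,G|\le E|S_a+\sqrt{sv}\,G|.$$
If $v>0$, this contradicts Lemma 3.

Otherwise there are $t_n$ such that $|(r_n)_{t_n}|$ stays away from zero. Necessarily $|t_n|\to\infty$, and $a\ne0$ because $a_n$ is largest at $0$. The shifts $(r_n)_{\cdot+t_n}$ converge weakly to a nonzero $b\ge0$. The weighted sums with weights $(r_n)_{\cdot+t_n}-b$ converge in law to some $R$ of cost $v-\|b\|^2$. Two applications of Lemma 2 give $E|S_a+S_b'+R|=\sqrt\Gamma$, which contradicts Lemma 5(b).

*Part 3.* Nonnegativity and unimodality follow from Lemma 5(a,c). By (2), the vector $(E[Z_t\operatorname{sgn}S_\mu])_t$ has norm at most $\sqrt\Gamma$. Its inner product with $\mu$ is $\Gamma$, so it equals $\mu$.

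Apply Lemma 1(d) to $a=\mu/\sqrt\Gamma$ and $g(x)=\sqrt{x^2+s\eta^2}$, for which $\|g'''\|_\infty\le1/(s\eta^2)$. This gives
$$\sqrt{\Gamma/s}\le\sqrt{2/\pi}+\eta+\sqrt s\,a_0/\eta^2 .$$
With $\eta=c_0/2$, Lemma 3 yields $\sqrt s\,a_0\ge c_0^3/8$. Hence $\mu_0\ge\sqrt{2/\pi}\,c_0^3/8$.

*Part 4.* Let $\theta\to0$, so that $s\to1$, and let $a=\mu/\sqrt\Gamma$ for arbitrary optimal profiles $\mu$. Since $1\le(E|S_a|)^2\le ES_a^2\le s$, we have $|S_a|\to1$ in $L^2$. By Lemma 1(b) the convergence also holds in $L^4$, so the fourth cumulant of $S_a$ tends to $-2$. By Lemma 1(c) and the arithmetic–geometric mean inequality, its absolute value is at most $(2+o(1))\sum_ta_t^4\le(2+o(1))a_0^2$. Thus $\mu_0\to1$.

The event $B=\{\operatorname{sgn}S_\mu\ne Z_0\}$ has probability $\beta=(1-\mu_0)/2\to0$. By part 3, $\mu_t=\theta^{|t|}-2e_t$ with $e_t=E[1_BZ_0Z_t]$. The inequality $\|\mu\|^2\ge V_1=\sum_t\theta^{2|t|}$ gives the middle step of
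$$(2-s)\beta\le\sum_t\theta^{|t|}e_t\le\|e\|^2\le\sqrt3\,s\,\beta^{3/2}.$$
The first step uses $\sum_t\theta^{|t|}Z_0Z_t\ge2-s$. The last uses Hölder's inequality and $ES_b^4\le3s^2$ for unit vectors $b$. For small $\theta$ this forces $\beta=0$, that is, $\mu_t=\theta^{|t|}$. If also $\theta<1/3$, the central weight exceeds the sum of the others, so $v_{\mu,\tau}=z_\tau$.

Conversely, $\mu_0=1$ implies $\operatorname{sgn}S_\mu=Z_0$ and $\Gamma=V_1$. By (4) this is false for $\theta>2-\sqrt3$. ∎

### 5.5 Unbalanced block structures

A constant bias can be imitated by a second, distant epoch. This is why $\Gamma$ is also the collapse threshold.

**Lemma 6.** *For $b\in\mathbb R$ and $a\in\ell^2$,*
$$E|b+S_a|\le\sqrt{b^2+\Gamma\|a\|^2}.$$
*If $b\ne0$ and $\|a_n\|\to\alpha>0$, then $\limsup E|b+S_{a_n}|<\sqrt{b^2+\Gamma\alpha^2}$.*

*Proof.* Take $\mu\in\mathcal M$, and let $\sigma$ be the sign of an independent $S'_\mu$, with ties broken by a fair coin. Then $E[S_\mu'\mid\sigma]=\Gamma\sigma$. By symmetry, Jensen's inequality and (5),
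$$E|b+S_a|=E|b\sigma+S_a|\le E\big|(b/\Gamma)S_\mu'+S_a\big|\le\sqrt{\Gamma\,(b^2/\Gamma+\|a\|^2)} .$$

Suppose that the second claim fails. If $t_n$ grows fast enough, Lemma 2 shows that $a_n+(b/\Gamma)\mu_{\cdot-t_n}$, once normalised, is a maximising sequence for (2) along a subsequence. Its squared norm splits into two parts of limiting sizes $\alpha^2$ and $b^2/\Gamma$ at diverging distance. This contradicts part 2 of Theorem 1. ∎

### 5.6 Preliminary estimates

Since $I$ is bounded, $NI\gg T$ implies $T\ll N$.

**Lemma 7.** *Let $T\ll N$. On events of probability tending to one, the following hold with uniform $o(1)$ terms.*

*(a) For all $b\in\mathbb R$ and $a\in\mathbb R^T$,*
$$\Big|\frac1N\sum_i|b+\langle a,z(i)\rangle|-E|b+S_a|\Big|\le o(1)\sqrt{b^2+\|a\|^2}.$$

*(b) Every $w$ satisfies $\|m(w)\|^2\le\Gamma(1-\bar w^2)+o(1)$. Some $w$ satisfies $\|m(w)\|^2\ge\Gamma-o(1)$ and $T\bar w^2=o(1)$.*

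*(c) If $|\bar w|$ stays away from one and $\|m(w)\|^2\ge\Gamma(1-\bar w^2)-o(1)$, then (3) holds with $\epsilon=o(1)$.*

*Proof.* (a) Let $\varepsilon_i$ be independent uniform signs. Use symmetrisation and the contraction inequality for the 1-Lipschitz map $|\cdot|$ [20, Theorem 4.12], each of which costs a factor 2. The expected supremum over the unit ball is then at most
$$4E\Big\|\frac1N\sum_i\varepsilon_i\,(1,z(i))\Big\|\le4\sqrt{(T+1)/N}.$$

(b) Write $m=m(w)$. For all $a$ and $b$,
$$b\bar w+\langle a,m\rangle\le\frac1N\sum_i|b+\langle a,z(i)\rangle|. \tag{10}$$
Take $b=\bar w$ and $a=m/\Gamma$. Part (a) and Lemma 6 give $\bar w^2+\|m\|^2/\Gamma\le1+o(1)$.

Since $T\to\infty$, some deterministic unit vector $a\in\mathbb R^T$ has $E|S_a|=\sqrt\Gamma-o(1)$. Let $w_i$ be the sign of $\langle a,z(i)\rangle$, with ties resolved by $z_1(i)$. Then $\|m\|\ge\langle a,m\rangle=\sqrt\Gamma-o(1)$. The $w_i$ are independent uniform signs, so $E[T\bar w^2]=T/N\to0$.

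(c) By (b), $\bar w^2+\|m\|^2/\Gamma\to1$. Suppose that $\bar w\to b\ne0$ along a subsequence. For $a=m/\Gamma$ we then have $\Gamma\|a\|^2\to1-b^2>0$, while (10) and (a) give $E|b+S_a|\ge1-o(1)$. This contradicts Lemma 6. Hence $\bar w\to0$ and $\|m\|^2\to\Gamma$.

Next apply (10) with $b=0$ and $a=m/\|m\|$ to get $E|S_a|\ge\sqrt\Gamma-o(1)$. By part 2 of Theorem 1, after possibly replacing $w$ by $-w$, we have $\|m-\mu_{\cdot-\tau}\|=o(1)$ for some $\tau\in[T]$ and $\mu\in\mathcal M$.

Put $x_i=\Gamma^{-1/2}\sum_{t\in[T]}\mu_{t-\tau}z_t(i)$. Then $N^{-1}\sum_iw_ix_i=\sqrt\Gamma+o(1)$. For fixed $\eta>0$, part (a) and Lemma 6 give
$$\frac1N\sum_i\max(|x_i|,\eta)=\frac1{2N}\sum_i\big(|x_i+\eta|+|x_i-\eta|\big)\le\sqrt\Gamma+\frac{\eta^2}2+o(1).$$
The difference $\max(|x_i|,\eta)-w_ix_i$ is nonnegative, and it is at least $\eta$ when $w_i\ne\operatorname{sgn}x_i$. The fraction of such nodes is therefore at most $\eta/2+o(1)$. Let $\eta\to0$. ∎

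We will also use the following fact, which holds because there are only $2^N$ block structures.

(∗) Suppose that the log-posterior equals a constant plus $A\,(F(w)+o(1))$, uniformly in $w$, with $A\gg N$. Then a posterior sample satisfies $F(w)\ge\max F-o(1)$ with probability tending to one.

### 5.7 Proof of Theorem 2

Put $\bar p=(p+q)/2$ and
$$A=\frac{N^2(p-q)^2}{16\,T\,\bar p(1-\bar p)}\asymp\frac{N^2I}T\gg N .$$
A block structure $w$ divides the node pairs into three classes: within either block, and between the blocks. For a nonempty class $e$, let $n_e$ be its number of pairs and $\hat Q_e$ its link frequency over all layers. Given the labels, $\hat Q_e$ has mean
$$Q_e=\bar p+\frac{(p-q)\Sigma_e}{2Tn_e},\qquad\Sigma_e=\sum_{\{i,j\}\in e}\langle z(i),z(j)\rangle .$$
Define $F(w)=A^{-1}\sum_eTn_e\,\mathrm{kl}(Q_e,\bar p)$.

For a set $B$ of nodes write $y_B=\sum_{i\in B}z(i)$. Then $\Sigma_e=\frac12(\|y_B\|^2-T|B|)$ within a block $B$, and $\Sigma_e=\langle y_B,y_{B^c}\rangle$ between the blocks. Since $E\|y_{[N]}\|^2=NT$, we may assume $\|y_{[N]}\|=o(N)$.

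*Small blocks.* By Lemma 1(b), $P(\langle a,y_B\rangle>x)\le e^{-x^2/(2s|B|)}$ for unit vectors $a$. Take a union bound over all $B$ and a $\frac12$-net of the unit sphere of size at most $5^T$. With probability tending to one, all nonempty $B$ satisfy
$$\|y_B\|^2\le16s|B|\big(T+|B|\log(eN/|B|)\big).$$
Suppose that the smaller block has at most $\delta N$ nodes, and put $\eta=16s\delta\log(e/\delta)$. Since $\|y_{[N]}\|=o(N)$, both blocks satisfy $\|y_B\|^2\le(\eta+o(1))|B|N$. Hence $\Sigma_e^2/n_e\le(\eta+o(1))^2N^2$ for each class. The bound $\mathrm{kl}(Q,\bar p)\le(Q-\bar p)^2/(\bar p(1-\bar p))$ then gives $F(w)\le12(\eta+o(1))^2$. Fix $\delta$ so small that this is eventually below $1/2$.

*Large blocks.* Suppose that both proportions $\pi_\pm=(1\pm\bar w)/2$ exceed $\delta$. The two block sums equal $\pm Nm(w)/2$ up to an error of norm $o(N)$. Up to $o(1)$, the three ratios $\Sigma_e/n_e$ are therefore
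$$\frac{\|m\|^2}{4\pi_+^2},\qquad\frac{\|m\|^2}{4\pi_-^2},\qquad-\frac{\|m\|^2}{4\pi_+\pi_-}.$$
In particular $Q_e-\bar p=O(|p-q|/T)=o(\bar p(1-\bar p))$. Expanding $\mathrm{kl}$ to second order gives, uniformly,
$$F(w)=\Big(\frac{\|m(w)\|^2}{1-\bar w^2}\Big)^2+o(1). \tag{11}$$
By Lemma 7(b), $\max F=\Gamma^2+o(1)$.

*The posterior.* Every $w$ has prior mass at least $e^{-CN}$. The integral $\int_0^1Q^k(1-Q)^{n-k}dQ$ lies between $1/(n+1)$ and $1$ times the maximum of its integrand. Up to a constant, the log-posterior is thus
$$\sum_eTn_e\,\mathrm{kl}(\hat Q_e,\bar p)+O(N).$$

Given the labels, Hoeffding's inequality [21, Theorem 1] gives $P(Tn_e\,\mathrm{kl}(\hat Q_e,Q_e)>N)\le2e^{-N}$. We may therefore assume $Tn_e\,\mathrm{kl}(\hat Q_e,Q_e)\le N$ for all $w$ and $e$. With $\beta_e=\operatorname{logit}Q_e-\operatorname{logit}\bar p$,
$$\mathrm{kl}(\hat Q_e,\bar p)=\mathrm{kl}(Q_e,\bar p)+\mathrm{kl}(\hat Q_e,Q_e)+\beta_e(\hat Q_e-Q_e).$$
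Since $Q_e$ lies between $p$ and $q$, (1) implies that $\beta_e$ is bounded and that $\beta_e^2Q_e(1-Q_e)\le C\,\mathrm{kl}(Q_e,\bar p)$. For $|\lambda|\le1$, the variational formula for $\mathrm{kl}$ gives
$$\lambda(\hat Q_e-Q_e)\le\mathrm{kl}(\hat Q_e,Q_e)+\lambda^2Q_e(1-Q_e).$$
Take $\lambda=\pm\zeta\beta_e$ with $\zeta=\sqrt{N/A}\to0$. Then
$$\sum_eTn_e|\beta_e(\hat Q_e-Q_e)|\le3N/\zeta+C\zeta AF(w)=o(A).$$

So (∗) applies, and a posterior sample has $F(w)\ge\Gamma^2-o(1)$. As $\Gamma\ge1$, both of its blocks are large. Equation (11) and Lemma 7(c) complete the proof. ∎

### 5.8 Proof of Theorem 3

Let $\ell=\log(\mathrm{Ber}_p/\mathrm{Ber}_q)$ and $\Delta=\mathrm{kl}(p,q)+\mathrm{kl}(q,p)\asymp I$. Up to a constant, the log-posterior is
$$L(w)=\frac12\sum_{i<j}\sum_tw_iw_j\,\ell(X_{ij}^{(t)}).$$
Given the labels, $\ell(X^{(t)}_{ij})$ has mean $\frac\Delta2(\kappa+z_t(i)z_t(j))$. The conditional mean of $L(w)$ is thus a constant plus $\frac18N^2\Delta\,F(w)$, where now
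$$F(w)=\|m(w)\|^2+\kappa T\bar w^2 .$$

The terms of $L(w)$ are conditionally independent and bounded, with total variance $O(N^2TI)$. By Bernstein's inequality, a deviation of $\eta N^2I$, with $\eta\le1$, has probability at most $2\exp(-c'\eta^2N^2I/T)$ for some $c'>0$. This is $o(2^{-N})$, so (∗) applies. By Lemma 7(b),
$$F(w)\le\Gamma+(\kappa T-\Gamma)\bar w^2+o(1). \tag{12}$$

Suppose that $\liminf\kappa T>\Gamma$. The constant structure shows that $\max F\ge\kappa T$. By (12), a posterior sample satisfies $(\kappa T-\Gamma)(1-\bar w^2)\le o(1)$, so the posterior collapses.

Suppose that $\limsup\kappa T<\Gamma$. Lemma 7(b) and $|\kappa|\le1$ give $\max F\ge\Gamma-o(1)$. By (12), a posterior sample has $\bar w=o(1)$. It also has $\|m(w)\|^2\ge F(w)-\Gamma\bar w^2\ge\Gamma-o(1)$. Lemma 7(c) gives localisation. ∎

### 5.9 Proof of Theorem 4

Fix $\eta>0$ and an integer $r$ with $2\theta^{r+1}\le\eta/2$. Extend the label chains to $\mathbb Z$ and fix $t\in[T]$. Obtain $z'$ from $z$ by redrawing all labels at times $[t-r,t+r]$ from their conditional law given the remaining labels. Let $P$ and $P'$ be the joint laws of $(z,z')$, the counts and $w$ when the counts are generated from $z$ and from $z'$, respectively.

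Under $P'$, given $z'$ and $w$, the labels $z_t(i)$ are independent with means at most $2\theta^{r+1}$ in absolute value. Hoeffding's inequality gives
$$P'(|m_t(w)|>\eta)\le2e^{-N\eta^2/8}.$$

To compare $P$ with $P'$, fix $z$, $z'$ and a node pair. The link means under $z$ and $z'$ differ in at most $2r+1$ layers. At least half of the other layers share one mean $p_0\in\{p,q\}$. Attach to each differing layer its own group of $n=\lfloor T/(4r+2)\rfloor-1$ of these layers. The pooled count is a function of the group totals and the unused layers.

The two laws of a group total are $\mathrm{Bin}(n+1,p_0)$ and $\mathrm{Bin}(n,p_0)*\mathrm{Ber}_{p_1}$, where $\{p_0,p_1\}=\{p,q\}$. Under the first law, their likelihood ratio is the average of $n+1$ independent copies of $\mathrm{Ber}_{p_1}/\mathrm{Ber}_{p_0}$. It lies in $[M^{-1},M]$ and has variance $O(I/n)$. The $\chi^2$ divergence is therefore $O(I/T)$ in both directions.

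By data processing and independence,
$$E_{P'}\big[(dP/dP')^2\big]\le\exp\big(O(N^2I/T)\big)=e^{o(N)}.$$
The Cauchy–Schwarz inequality gives $P(|m_t(w)|>\eta)\le e^{-N\eta^2/16+o(N)}$, uniformly in $t$. A union bound over the $T=e^{o(N)}$ layers completes the proof. ∎

### 5.10 Proof of Theorem 5

The eigenvector has entries proportional to $x_i=\langle a,z(i)\rangle$, where $a$ is a leading unit eigenvector of $\hat H=N^{-1}\sum_iz(i)z(i)^\top$. By Lemma 1(a,b), the linear functionals of $z(i)$ are sub-Gaussian with norms at most a constant times their standard deviations. For such vectors, [22, Theorem 4.7.1] gives
$$E\|\hat H-E\hat H\|_{\rm op}\le C\big(\sqrt{T/N}+T/N\big)\|E\hat H\|_{\rm op}\to0.$$
We work on events where this norm is $o(1)$ and Lemma 7(a) holds, and regard $a$ as fixed in the expectations below.

The largest eigenvalue of $E\hat H$ tends to $s$, so $\operatorname{Var}S_a\to s$. By Lemma 1(a), $\|a-a_{\cdot-1}\|\to0$. Telescoping $a_t^2$ gives $\|a\|_\infty^2\le2\|a-a_{\cdot-1}\|\to0$.

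Let $t$ maximise $|m_t(w)|$, and let $\sigma$ be the sign of $m_t(w)$. For fixed $\eta>0$,
$$\eta|m_t(w)|\le\frac1N\sum_i\big(|x_i+\sigma\eta z_t(i)|-|x_i|\big)=E|S_a+\sigma\eta Z_t|-E|S_a|+o(1).$$
Shift $t$ to $0$. By Lemmas 1(d) and 2, the right side tends to $E(\eta-\sqrt s|G|)_+\le\eta^2$. Let $\eta\to0$. ∎
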